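# A Short Convergence Proof of the Iterative Min-Min Optimization Method for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) estimates its prior variances and noise level by optimizing a non-convex marginal likelihood function (MLF). The main theorem of Wang et al. (2024) states that their iterative Min-Min method for this problem converges monotonically to a local minimum or saddle point from every starting point. However, the original proof needs a long gradient computation, and the Global Convergence Theorem on which it rests controls only cluster points. We give a shorter proof based on a single inequality. Touching at the current iterate gives the gradient, evaluation at the next iterate gives an explicit decrease, and a telescoping sum recovers everything the original argument yields. A scaling identity then excludes local maxima, and a few further lines using the classical Łojasiewicz inequality show that the whole sequence converges. The theorem therefore holds as stated, with no additional assumption.

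## 1. Introduction

Sparse Bayesian learning (Tipping, 2001) looks for a sparse weight vector $w\in\mathbb R^m$ in the model

$$y=\Phi w+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\lambda I_n), \tag{1}$$

where $y\in\mathbb R^n$ and $\Phi\in\mathbb R^{n\times m}$ are given. Each weight $w_i$ has a centered Gaussian prior with its own variance $\gamma_i$. The hyperparameters $(\gamma,\lambda)$ are chosen to minimize $\mathcal L(\gamma,\lambda)$, which is the negative logarithm of the MLF up to constants.

Wang et al. (2024) introduced a Min-Min method that updates $\gamma$ and $\lambda$ in closed form, and their Theorem 3.1 asserts its global convergence. Their proof matches the gradient of $\mathcal L$ with that of a surrogate by matrix calculus. It then verifies the descent, compactness, and closedness hypotheses of the Global Convergence Theorem (Zangwill, 1969).

In this paper, we work instead with the ratios between consecutive values of each hyperparameter. Our contributions are as follows:

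1. We read off the gradient of $\mathcal L$ and a lower bound on its decrease from one inequality, both in terms of these ratios. Monotonicity and stationarity of all cluster points follow without matrix derivatives, conjugate functions, closed mappings, or any convergence theorem.

2. We prove two parts of the statement that the original argument does not address: the limit is never a local maximum, and the whole sequence converges. Only the second uses a cited result, the Łojasiewicz inequality for analytic functions.

### 1.1. Related Work

The only earlier proof of this theorem that we know is the original one. The techniques we combine are established, and we indicate their sources here.

**Majorization-Minimization:** The bounds in Section 2.2 are standard in SBL (Tipping, 2001; Wipf & Nagarajan, 2007), and Wang et al. (2024) use them to design the method. We reprove them for completeness. Balaji et al. (2026) study the resulting majorizer with a fixed noise level. The fact that a smooth majorizer shares the gradient of the objective where they touch is also standard (see Razaviyayn et al., 2013).

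**Variance Components:** The closest analysis outside SBL is that of Zhou et al. (2019). Their update is the Min-Min update without hyperpriors, and they also sketch a maximum a posteriori version. They obtain convergence to a single point when the fixed points form a discrete set. We do not need that condition.

**Sufficient Decrease:** Telescoping a quantitative decrease is a familiar route to stationarity. For other SBL iterations, Li et al. (2025) obtain such a decrease from a proximal term, and Ollila et al. (2026) obtain it from damping. Here the hyperprior supplies it for the unmodified method.

**Convergence of Iterates:** Sriperumbudur & Lanckriet (2009) examine what Zangwill's theory gives for the concave-convex procedure. Our last step is Łojasiewicz's argument in the discrete form due to Absil et al. (2005); see also Attouch & Bolte (2009) and Bolte & Pauwels (2016). We write this step out in full.

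## 2. Methodology

### 2.1. Framework of SBL

Collect the hyperparameters in $\eta=(\gamma_1,\dots,\gamma_m,\lambda)$. The objective and the updates are defined on the open orthant $\mathbb R_+^{m+1}=(0,\infty)^{m+1}$. Sums over $i$ run from $1$ to $m+1$, and $\|\cdot\|$ is the Euclidean norm.

Let $\Gamma=\operatorname{diag}[\gamma]$, and let $\phi_i$ be the $i$th column of $\Phi$. With $V_i=\phi_i\phi_i^T$ for $i\le m$ and $V_{m+1}=I_n$, the marginal covariance of $y$ is

$$\Pi=\Pi(\eta)=\lambda I_n+\Phi\Gamma\Phi^T=\sum_i\eta_iV_i. \tag{2}$$

Each $\eta_i$ has an Inverse-Gamma hyperprior with parameters $a_0,b_0>0$. Put $a=2a_0+2$ and $b=2b_0$. The objective of Wang et al. (2024) is $\mathcal L=\mathcal L_1+\mathcal L_2$, where

$$\mathcal L_1(\eta)=\log|\Pi|+a\sum_i\log\eta_i,\qquad \mathcal L_2(\eta)=y^T\Pi^{-1}y+\sum_i\frac b{\eta_i}. \tag{3}$$

Since $\Pi$ is positive definite and linear in $\eta$, the function $\mathcal L$ is real analytic on $\mathbb R_+^{m+1}$.

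### 2.2. Analysis of $\mathcal L(\gamma,\lambda)$

To a point $\eta$, associate the quantities

$$z_i=\operatorname{Tr}(\Pi^{-1}V_i)+\frac a{\eta_i},\qquad \theta=(\Phi^T\Phi+\lambda\Gamma^{-1})^{-1}\Phi^Ty. \tag{4}$$

The trace is nonnegative, so $z_i\eta_i\ge a$. For $w\in\mathbb R^m$, define

$$q_i(w)=w_i^2+b\quad(i\le m),\qquad q_{m+1}(w)=\|y-\Phi w\|^2+b. \tag{5}$$

**Lemma 2.1.** *For all $\xi,\eta\in\mathbb R_+^{m+1}$, we have $\mathcal L_1(\xi)-\mathcal L_1(\eta)\le\sum_iz_i(\xi_i-\eta_i)$.*

*Proof.* The matrix $\Pi(\eta)^{-1}\Pi(\xi)$ is similar to a positive definite matrix. Applying $\log t\le t-1$ to its eigenvalues and to the numbers $\xi_i/\eta_i$ bounds the left side by

$$\operatorname{Tr}\big(\Pi(\eta)^{-1}(\Pi(\xi)-\Pi(\eta))\big)+a\sum_i\frac{\xi_i-\eta_i}{\eta_i}.$$

This equals the right side by (2) and (4). □

**Lemma 2.2.** *For all $\eta\in\mathbb R_+^{m+1}$ and $w\in\mathbb R^m$, we have $\mathcal L_2(\eta)\le\sum_iq_i(w)/\eta_i$, with equality at $w=\theta$.*

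*Proof.* Put $v=\Pi^{-1}y$. Expanding the squares shows that

$$\sum_i\frac{q_i(w)}{\eta_i}-\mathcal L_2(\eta)=\frac1\lambda\|y-\Phi w-\lambda v\|^2+\|\Gamma^{-1/2}(w-\Gamma\Phi^Tv)\|^2.$$

Both squares vanish at $w=\Gamma\Phi^Tv$, because $\Pi v=y$. This $w$ satisfies $\Phi^T(y-\Phi w)=\lambda\Gamma^{-1}w$, so it equals $\theta$. □

### 2.3. One Step of the Min-Min Method

In this notation, Algorithm 1 of Wang et al. (2024), given by their equations (18), (23), (25), and (26), is the mapping

$$\mathcal A(\eta)_i=\sqrt{q_i(\theta)/z_i},\qquad i=1,\dots,m+1. \tag{6}$$

It sends $\mathbb R_+^{m+1}$ into itself. The next lemma contains all that we need to know about it.

**Lemma 2.3.** *Let $r_i=\mathcal A(\eta)_i/\eta_i$. Then*

$$\frac{\partial\mathcal L}{\partial\eta_i}(\eta)=z_i(1-r_i^2),\qquad \mathcal L(\eta)-\mathcal L(\mathcal A(\eta))\ge a\sum_i(1-r_i)^2. \tag{7}$$

*Proof.* Keep $z$ and $\theta$ fixed at their values for $\eta$. Lemma 2.2 gives $\mathcal L_2(\xi)-\mathcal L_2(\eta)\le\sum_iq_i(\theta)(1/\xi_i-1/\eta_i)$. Add Lemma 2.1 and substitute $q_i(\theta)=z_ir_i^2\eta_i^2$ to obtain

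$$\mathcal L(\xi)-\mathcal L(\eta)\le\sum_iz_i(\xi_i-\eta_i)\Big(1-\frac{r_i^2\eta_i}{\xi_i}\Big)\qquad\text{for all }\xi\in\mathbb R_+^{m+1}. \tag{8}$$

Equality holds at the interior point $\xi=\eta$, so the two sides have the same gradient there. This is the first claim. At $\xi_i=r_i\eta_i$, the right side equals $-\sum_iz_i\eta_i(1-r_i)^2$. Since $z_i\eta_i\ge a$, the second claim follows. □

## 3. Theoretical Analysis

We now state the main theorem of Wang et al. (2024). A saddle point is a stationary point that is neither a local minimum nor a local maximum.

**Theorem 3.1.** *Let $y$, $\Phi$, and $a_0,b_0>0$ be arbitrary. For every $\eta^0\in\mathbb R_+^{m+1}$, the whole sequence $\eta^{k+1}=\mathcal A(\eta^k)$ converges to a point $\eta^*\in\mathbb R_+^{m+1}$ that is a local minimum or saddle point of $\mathcal L$. Moreover, $\mathcal L(\eta^{k+1})\le\mathcal L(\eta^k)$ for all $k$, with strict inequality unless $\eta^k$ is stationary.*

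The proof is in Appendix A. By Lemma 2.3, the gradient and the step are both at most of order $\|\mathbf 1-r\|$, while the decrease is at least $a\|\mathbf 1-r\|^2$. The last part of the proof combines these estimates with the following classical fact.

**Łojasiewicz inequality** (Łojasiewicz, 1965, Proposition 1, p. 92; see also Feehan, 2019, Theorem 1). *Let $f$ be real analytic near $u^*\in\mathbb R^d$, with $\nabla f(u^*)=0$. Then there are $\kappa,\delta>0$ and $s\in(0,1)$ such that*

$$\|\nabla f(u)\|\ge\kappa\,|f(u)-f(u^*)|^{1-s}\qquad\text{whenever }\|u-u^*\|<\delta. \tag{9}$$

## 4. Connection to the Global Convergence Theorem

In this section, we compare our argument with the original one.

### 4.1. Steps That Are Removed

Wang et al. (2024) match gradients in their equations (38)–(45) by differentiating $\Pi^{-1}$, using the matrix inversion lemma for $\lambda$ and a separate identity for $\gamma$. Here this is the observation that (8) is tight at $\xi=\eta$. Their descent argument (46)–(48), which involves two gap functions and a concave conjugate, becomes the substitution $\xi=\mathcal A(\eta)$. Because the decrease in (7) is explicit, a telescoping sum replaces both the closedness check and the Global Convergence Theorem.

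### 4.2. From Cluster Points to a Limit

The Global Convergence Theorem concludes that every cluster point is stationary, which is part (i) of Appendix A. Its hypotheses do not imply convergence, even for a polynomial objective. The following spiral, modeled on an example of Boyles (1983), shows this.

Let $f(u)=(\|u\|^2-1)^2$ on the planar annulus $1\le\|u\|\le2$. In polar coordinates, consider the mapping

$$(1+t,\ \varphi)\longmapsto\Big(1+\frac t{1+t},\ \varphi+t\Big).$$

It is continuous and sends the compact annulus into itself. It fixes the stationary points, which form the unit circle, and strictly decreases $f$ elsewhere. Starting from $t_0=1$ gives $t_k=1/(k+1)$. The angular steps tend to zero and have infinite sum, so every point of the unit circle is a cluster point. Convergence of the whole sequence therefore needs a further argument, which is part (iii) of Appendix A.

## 5. Discussion and Limitation

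We have derived the convergence of the Min-Min method from inequality (8), treating the prior variances and the noise level alike. The hyperprior plays two roles: $a>0$ makes the decrease uniform, and $b>0$ keeps the iterates away from the boundary.

The proof has one non-elementary ingredient, inequality (9). It is used only for uniqueness of the cluster point, a step with no counterpart in the original proof. Its constants are not explicit here, so we give no computable bound on $\|\eta^k-\eta^*\|$. The improper case $b_0=0$ lies outside the Inverse-Gamma model and is not covered.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.

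Balaji, R., Chen, K.-L., Cabric, D., and Rao, B. D. Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks. arXiv:2604.02513, 2026.

Bolte, J. and Pauwels, E. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Mathematics of Operations Research*, 41(2):442–465, 2016.

Boyles, R. A. On the convergence of the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 45(1):47–50, 1983.

Feehan, P. M. N. Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. *Geometry & Topology*, 23(7):3273–3313, 2019. arXiv:1708.09775.

Li, Z., Dong, Y., and Zeng, X. Sparsity via hyperpriors: A theoretical and algorithmic study under empirical Bayes framework. arXiv:2511.06235, 2025.

Łojasiewicz, S. *Ensembles semi-analytiques*. Institut des Hautes Études Scientifiques, 1965.

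Ollila, E., Esfandiari, M., Palomar, D. P., and Wang, X. Efficient SCA algorithms for sparse Bayesian learning. arXiv:2610.34888, 2026.

Razaviyayn, M., Hong, M., and Luo, Z.-Q. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153, 2013.

Sriperumbudur, B. K. and Lanckriet, G. R. G. On the convergence of the concave-convex procedure. In *Advances in Neural Information Processing Systems*, 2009.

Tipping, M. E. Sparse Bayesian learning and the relevance vector machine. *Journal of Machine Learning Research*, 1:211–244, 2001.

Wang, Y., Li, J., Yue, Z., and Yuan, Y. An iterative Min-Min optimization method for sparse Bayesian learning. In *International Conference on Machine Learning*, PMLR 235, pp. 50859–50873, 2024.

Wipf, D. and Nagarajan, S. A new view of automatic relevance determination. In *Advances in Neural Information Processing Systems*, 2007.

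Zangwill, W. I. *Nonlinear Programming: A Unified Approach*. Prentice-Hall, 1969.

Zhou, H., Hu, L., Zhou, J., and Lange, K. MM algorithms for variance components models. *Journal of Computational and Graphical Statistics*, 28(2):350–361, 2019. arXiv:1509.07426.

## A. Proof of Theorem 3.1

*Proof.* Put $r_i^k=\eta_i^{k+1}/\eta_i^k$ and $\rho_k=\|\mathbf 1-r^k\|$.

(i) **The objective decreases, and every cluster point is stationary.** The monotonicity claim, including strictness, is immediate from (7). Since $\Pi\succeq\lambda I_n$,

$$\mathcal L(\eta)\ge n\log\lambda+\sum_i\Big(a\log\eta_i+\frac b{\eta_i}\Big).$$

The right side is a sum of terms $c_i\log\eta_i+b/\eta_i$ with $c_i>0$. Each is bounded below and tends to $+\infty$ as $\eta_i\to0$ or $\eta_i\to\infty$. Thus $\mathcal L$ is bounded below, and the iterates stay in a compact subset of the open orthant. In particular, $\eta_i$, $z_i$, and $r_i$ are bounded along the sequence.

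By (7) and $\eta_i^{k+1}-\eta_i^k=\eta_i^k(r_i^k-1)$, there is a constant $C>0$ such that

$$\|\nabla\mathcal L(\eta^k)\|\le C\rho_k,\qquad \|\eta^{k+1}-\eta^k\|\le C\rho_k,\qquad a\rho_k^2\le\mathcal L(\eta^k)-\mathcal L(\eta^{k+1}). \tag{10}$$

Summing the last inequality gives $\rho_k\to0$. The first then shows that every cluster point is stationary.

(ii) **Every stationary point is a local minimum or saddle point.** For any $\eta$, equation (3) gives

$$\mathcal L(e^t\eta)=\mathcal L_1(\eta)+\big(n+a(m+1)\big)t+e^{-t}\mathcal L_2(\eta).$$

This is strictly convex in $t$, because $\mathcal L_2(\eta)>0$. Hence $\mathcal L$ has no local maximum.

(iii) **The whole sequence converges.** Choose a cluster point $\eta^*$. Then $E_k=\mathcal L(\eta^k)-\mathcal L(\eta^*)$ decreases to $0$. If some $E_k$ is zero, (10) shows that the sequence is constant from then on. So assume that all $E_k>0$.

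Take $\kappa,\delta,s$ from (9) for $\mathcal L$ at $\eta^*$, and put $M=C^2/(sa\kappa)$. Whenever $\|\eta^k-\eta^*\|<\delta$, we have $\kappa E_k^{1-s}\le C\rho_k$. Concavity of $t\mapsto t^s$ and (10) then give

$$M\big(E_k^s-E_{k+1}^s\big)\ge\frac{Ms\,(E_k-E_{k+1})}{E_k^{1-s}}\ge\frac{Msa\rho_k^2}{C\rho_k/\kappa}=C\rho_k\ge\|\eta^{k+1}-\eta^k\|.$$

By the triangle inequality, $D_k=\|\eta^k-\eta^*\|+ME_k^s$ therefore satisfies $D_{k+1}\le D_k$ whenever $D_k<\delta$. A subsequence of $D_k$ tends to $0$, so $D_k$ is eventually nonincreasing and tends to $0$. Thus $\eta^k\to\eta^*$, which is a local minimum or saddle point by (i) and (ii). □
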